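# Decentralized Event-triggered Output-feedback Control of Stochastic Non-triangular Interconnected Systems with Sign-changing Sensor Sensitivity: An Exact Coupling Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies interconnected stochastic integrator chains with non-triangular drift couplings and local lower-triangular diffusion terms, all with known linear growth bounds. Each subsystem measures its first state through an unknown sensitivity, whose magnitude lies between known positive bounds and whose sign may change arbitrarily. Let the matrix $H$ contain, for each ordered pair of subsystems, one bound on the couplings that enter outside the input channel. We prove that output-feedback stabilization is possible for every size of the remaining, matched couplings if and only if every cycle in the graph of $H$ visits only second-order subsystems and the spectral radius of $H$ is less than one. Under this condition we construct decentralized event-triggered controllers that share a time origin but exchange no data. They achieve moment and almost sure exponential stability at any prescribed rate, with a deterministic dwell time, and they tolerate small additional couplings of any pattern. If the condition fails and the matched bound is large enough, even centralized feedback from perfect sensors fails on a noise-free linear plant in the class. The result corrects and strengthens the main theorem of Sun, Song and Lv, which does not hold without a restriction on the couplings.

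## I. Introduction

Many networked plants consist of nonlinear subsystems that are driven by noise and regulated by local controllers over limited channels. Event-triggered control reduces the traffic on these channels by transmitting only when a test on the measurements calls for it [1], [2]. Noise complicates this idea, because a diffusion can cross a threshold in an arbitrarily short time. A minimum inter-event time is therefore usually enforced by a waiting period [3] or by testing at sampling instants only [4].

A second difficulty is that the gain of a sensor is rarely known exactly. For triangular systems, the dual-domination method [5] tolerates a small time-varying sensitivity error, and [6] gives a stochastic adaptive version. Positive sensitivities of arbitrary range are treated in [7], and an unknown upper bound in [8]. The event-triggered stochastic design in [9] handles an unknown sign and unknown bounds with a Nussbaum function. To our knowledge, no design in this line allows the sign to reverse arbitrarily. Such reversals leave only the magnitude of the output as information, a situation studied for an exactly measured magnitude and a discrete-time integrator in [10].

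A third difficulty comes from couplings that are not triangular. Classical work gives structural conditions under which decentralized high-gain feedback overcomes linear interconnections [11], [12], and a backstepping design for non-triangular uncertainties appears in [13]. The closest work is that of Sun, Song and Lv [14], who combine all three difficulties. Their Theorem 2 asserts global asymptotic stability in probability without Zeno behavior for arbitrary linearly bounded couplings. The sensitivity is positive, and the proof further confines it to a controller-dependent interval around one. That assertion needs an additional hypothesis: the admissible coupling $f_{11,1}=-x_{1,2}$ cancels the first integrator, so that without noise $x_{1,1}$ stays constant under every input. This raises the question of exactly which couplings can be tolerated.

We answer this question for the class defined in Section II, and we remove the restriction on the sign and range of the sensitivity. Three obstacles arise.

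(i) *No sign information.* The output cannot be injected into an observer in the usual way.

(ii) *Couplings that high gain does not attenuate.* Around a cycle of second-order subsystems, the unmatched couplings are invariant under high-gain scaling. A design that reaches the exact threshold cannot lose a constant factor in estimating them.

(iii) *No communication.* The probing signal of one subsystem disturbs the others, which may respond with larger probes of their own.

Firstly, we build an observer that uses the instants at which a probed output is nearly zero. Secondly, we introduce a dynamic triggering mechanism whose amplitudes lie on a common decaying geometric grid, which stops the escalation in (iii). Both designs satisfy pathwise estimates, which a small-gain argument turns into stochastic stability (Theorem 2). A hidden unstable mode proves the converse (Theorem 1).

Several ingredients are borrowed. State reconstruction from threshold crossings, and inputs that force such crossings, come from work on binary sensors [15], [16]. Adjustable measurement ranges go back to [17], the high-gain scaling to work such as [18], and the ordering of gains along a graph to [11], [12]. Auxiliary and clock variables in the trigger follow [2], [14]. Our contributions are the exact condition, the common-grid mechanism that attains it, and the treatment of arbitrary sign reversals in this setting.

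## II. Problem Formulation and Preliminaries

We consider the model of [14]. For $i=1,\dots,N$ and $k=1,\dots,n_i$,

$$
dx_{i,k}=\Big(x_{i,k+1}+\sum_{j=1}^N f_{ij,k}(x_j,u_j,t)\Big)dt+\phi_{i,k}^T(\check x_{i,k})\,dw_i,\qquad y_i=\theta_i(t)x_{i,1}.\tag{1}
$$

Here $x_i=[x_{i,1},\dots,x_{i,n_i}]^T$ is the state, $x_{i,n_i+1}:=u_i$ is the input, and $\check x_{i,k}=[x_{i,1},\dots,x_{i,k}]^T$. The $w_i$ are standard Wiener processes on a common filtered space, and $f_{ij,k},\phi_{i,k}$ are unknown Borel functions. We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the maximum norm and $\|\cdot\|_p$ for the $L^p$ norm of a random vector. We set $n=\max\{2,n_1,\dots,n_N\}$.

The objective is to stabilize (1) exponentially, with a positive dwell time, by local controllers that use only their own sampled outputs. The controllers start together at $t=0$. The constants in the following assumptions are available at the design stage.

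**Assumption 1.** There are $\hbar_{ij}\ge0$ and $c\ge0$ such that

$$
|f_{ij,k}|\le\hbar_{ij}\|x_j\|\quad(k<n_i),\qquad |f_{ij,n_i}|\le c\|x_j\|.\tag{2}
$$

We call these couplings unmatched and matched, respectively. We put $\hbar_{ij}=0$ if $n_i=1$, and write $H=(\hbar_{ij})$ and $\hbar=\max_{i,j}\hbar_{ij}$.

**Assumption 2.** There is $\ell\ge0$ such that

$$
\|\phi_{i,k}(\check x_{i,k})\|\le\ell\,(|x_{i,1}|+\dots+|x_{i,k}|).\tag{3}
$$

**Assumption 3.** Each $\theta_i$ is an adapted process with

$$
0<\underline\theta\le|\theta_i(t)|\le\bar\theta.\tag{4}
$$

We write $\kappa=\bar\theta/\underline\theta$.

The graph of $H$ has an edge $j\to i$ whenever $\hbar_{ij}>0$. Self-loops count as cycles, and $\rho(\cdot)$ denotes the spectral radius.

**Loop condition.** Every directed cycle of this graph visits only subsystems of order two, and $\rho(H)<1$.

**Lemma 1** (Burkholder–Davis–Gundy [19], combined with Minkowski's inequality). For $p\ge2$ and progressively measurable $\psi$,

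$$
\Big\|\max_{t_0\le t'\le t}\Big|\int_{t_0}^{t'}\psi^Tdw_i\Big|\Big\|_p\le C_p\Big(\int_{t_0}^t\|\psi(t')\|_p^2\,dt'\Big)^{1/2}.\tag{5}
$$

*Remark 1.* Assumptions 1 and 2 are those of [14], with maxima taken over groups of gains. Assumption 3 is weaker than its counterpart there. It imposes no continuity, no fixed sign and no limit on $\kappa$, and $\theta_i$ may depend on the state. For example, $y_i=|x_{i,1}|$ is allowed.

*Remark 2.* Our estimates hold for every continuous adapted solution. The inputs will be constant between the points of a deterministic, locally finite grid. Hence a unique global solution exists, by solving step by step, if the coefficients are locally Lipschitz in the state, uniformly for bounded $(u,t)$.

## III. State Observer Design

In this section and in Section V, the loop condition is assumed. Call the strongly connected components $\mathcal I_1,\dots,\mathcal I_B$ of the graph *groups*. Number them so that every edge between distinct groups points to the larger index. A group is *simple* if it is one subsystem without a self-loop, and *cyclic* otherwise.

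All members of a cyclic group have order two. With $h=\rho(H)<1$, the Perron–Frobenius theorem [20] gives weights $\omega_i>0$ on such a group with

$$
\sum_{j\in\mathcal I_b}\hbar_{ij}\omega_j\le h\omega_i,\qquad i\in\mathcal I_b.\tag{6}
$$

In a simple group, put $\omega_i=1$. Each group has a gain $L_b\ge1$, to be chosen later, and a time variable $s=L_bt$. For $i\in\mathcal I_b$, introduce

$$
z_{i,k}(s)=\frac{L_b^{n_i-k}}{\omega_i}x_{i,k}(t),\qquad v_i(s)=\frac{u_i(t)}{L_b\omega_i},\qquad Y_i(s)=\frac{L_b^{n_i-1}}{\omega_i\underline\theta}|y_i(t)|.\tag{7}
$$

Let $z^b$ collect the $z_{i,k}$ of the group. The only property of the sensor that we use is

$$
|z_{i,1}|\le Y_i\le\kappa|z_{i,1}|.\tag{8}
$$

With $z_{i,n_i+1}:=v_i$, write (1) as

$$
z_{i,k}(s)=z_{i,k}(0)+\int_0^s(z_{i,k+1}+d_{i,k})\,ds'+\zeta_{i,k}(s).\tag{9}
$$

Here $d_{i,k}=0$, except for $k=1$ in a cyclic group. In that case $d_{i,1}$ is the projection of $\omega_i^{-1}\sum_jf_{ij,1}$ onto the interval defined by

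$$
|d_{i,1}|\le h\max_{j\in\mathcal I_b}|z_{j,2}|.\tag{10}
$$

Equation (9) defines the continuous remainder $\zeta_{i,k}$, and $\zeta^b$ collects the remainders of the group.

From now on, $C$ denotes positive constants that may change from line to line. They depend only on the orders, $N$, $H$, $\kappa$ and, in moment estimates, $p$. In particular, they do not depend on the gains $L_b$.

**Lemma 2.** Let Assumptions 1 and 2 hold, with each $\hbar_{ij}$ in (2) replaced by $\hbar_{ij}+\varepsilon$ for some $\varepsilon\ge0$. The groups and weights remain those of $H$. Then $\zeta_{i,k}(L_bt)=\int_0^tg_{i,k}\,dt'+\int_0^t\psi_{i,k}^Tdw_i$, where

$$
|g_{i,k}|\le C\sum_{b'=1}^B\Big[1+c+L_b^{n-1}\big(\varepsilon+\hbar\mathbf 1_{\{b'<b\}}\big)\Big]|z^{b'}(L_{b'}t)|,\qquad\|\psi_{i,k}\|\le n\ell\,|z^b(L_bt)|.\tag{11}
$$

*Proof.* See Appendix I.

Each controller repeats a fixed schedule of length $T_b$ in the time $s$, and clears its memory at the end of each period. Within a period we count $s$ from its start and put

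$$
W(s)=\max_{0\le s'\le s}|\zeta^b(s')-\zeta^b(0)|.
$$

Consider a simple group of order $m$, and drop the index $i$. Let $A$ be the $m\times m$ upper shift matrix and $e_m$ the last unit vector. Choose $R\ge1$ such that

$$
\max_{[0,4m]}|\pi|\le R\max_{k=1,\dots,m}|\pi(k)|
$$

for all polynomials $\pi$ of degree less than $m$. Let $\nu$ be the input on $[m,3m)$, constant between consecutive integers, for which the solution of $\chi'=A\chi+e_m\nu$, $\chi(m)=0$, satisfies

$$
\chi_1(m+k)=2R(-1)^k,\qquad k=1,\dots,2m.
$$

Its values are found successively, since each one enters the next value of $\chi_1$ with coefficient $1/m!$.

The period has length $T_b=4m$ and uses parameters $\alpha,\delta\in(0,1]$, where $1/\delta$ is an integer. It has four stages.

1. *Listening.* Apply $v=0$ on $[0,m)$. At $s=m$ the sensor sends $\Xi=\max_{k=1,\dots,m}Y(k)$.

2. *Probing.* Apply $v=\Xi\nu$ on $[m,3m)$. In each window $\mathcal J_k=[m+2k-1,m+2k]$, $k=1,\dots,m$, the sensor sends one pulse, at
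$$
s_k=\min\{s\in\mathcal J_k\cap\delta\mathbb Z:\ Y(s)\le\alpha\Xi\ \text{ or }\ s=m+2k\}.\tag{12}
$$

3. *Estimation.* Let $\hat\pi$ be the polynomial of degree less than $m$ with $\hat\pi(s_k)=-\Xi\chi_1(s_k)$ for all $k$. Set
$$
\hat z=[\hat\pi(3m),\hat\pi'(3m),\dots,\hat\pi^{(m-1)}(3m)]^T+\Xi\chi(3m).\tag{13}
$$

4. *Steering.* On $[3m,4m)$ apply the input, constant between integers, that steers $z'=Az+e_mv$ from $\hat z$ to zero.

The last input exists and is linear in $\hat z$, because an integrator chain remains controllable under zero-order hold.

**Lemma 3.** There are $\alpha,\delta$, depending only on $m$ and $\kappa$, such that on every sample path

$$
|z(4m)|\le\tfrac12|z(0)|+CW(4m).\tag{14}
$$

*Proof.* See Appendix II.

*Remark 3.* Since $\theta$ is bounded away from zero, $y$ vanishes exactly when $x_1$ does. Thus (12) yields nearly exact information on the state, however poorly $\theta$ is known. The sensor transmits one number and $m$ pulses per period, whatever the value of $\kappa$.

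## IV. Limits of Continuous Output-feedback Control

Before completing the design, we show that the loop condition is needed even without communication constraints. In this section an output feedback is any causal rule that produces $u$ from the history of all outputs. It may be centralized, nonlinear, time-varying or randomized, and it may know the plant. Its initial memory does not depend on $x(0)$. Put

$$
D_c=\operatorname{diag}\big(\max\{1,c\}^{\,n_j-2}\big).
$$

**Theorem 1.** Suppose that

$$
\rho(HD_c)\ge1.\tag{15}
$$

Then there is a linear time-invariant plant satisfying Assumption 1, with $\phi_{i,k}=0$ and $\theta_i\equiv1$, that no output feedback drives to zero in probability from every initial state. Moreover, if the loop condition fails, then (15) holds for all sufficiently large $c$. If $\rho(H)\ge1$, it holds for all $c\ge0$.

*Proof.* We construct an undetectable mode. Let $\varrho=\rho(HD_c)$, and take a nonzero vector $a\ge0$ with $HD_ca=\varrho a$ [20]. If $n_j=1$, row $j$ of $H$ vanishes, so $a_j=0$.

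Put $k_j=n_j$ if $c\ge1$, and $k_j=\min\{2,n_j\}$ otherwise. For $n_i\ge2$ define

$$
f_{ij,1}=-\varrho^{-1}\hbar_{ij}\,x_{j,k_j},\qquad f_{ii,n_i}=c\,x_{i,n_i},
$$

and let all other couplings vanish. Assumption 1 holds because $\varrho\ge1$.

Define $\xi\ne0$ by $\xi_{i,1}=0$ and $\xi_{i,k}=c^{k-2}a_i$ for $2\le k\le n_i$, with $0^0=1$. Then $\xi_{j,k_j}=(D_ca)_j$. Evaluate the drift at $x=\xi$, $u=0$, for a subsystem with $n_i\ge2$:

- the first component is $a_i-\varrho^{-1}(HD_ca)_i=0=c\xi_{i,1}$;
- for $1<k<n_i$, component $k$ is $\xi_{i,k+1}=c\xi_{i,k}$;
- the last component is $c\xi_{i,n_i}$.

Hence $e^{ct}\xi$ is an unforced solution with zero output. If $(x,u)$ is a closed-loop trajectory, so is $(x+e^{ct}\xi,u)$, and the two states cannot both tend to zero.

Finally, every vertex on a cycle has order at least two, so $\rho(HD_c)\ge\rho(H)$. Also, $\rho(HD_c)$ is at least the geometric mean of the entries of $HD_c$ along any cycle. This mean tends to infinity with $c$ if the cycle visits a subsystem of order three or more. ∎

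## V. Decentralized Dynamic Event-triggered Output-feedback Control

It remains to control the cyclic groups for every $h<1$, and then to connect all groups.

### A. Design of a Common-grid Dynamic Triggering Mechanism

Fix a cyclic group. All indices $i,j$ in this subsection belong to it. We call $z_{i,1}$ a position and $z_{i,2}$ a velocity. Set $\eta=1-h$ and

$$
J_1=\Big\lceil\frac{53\kappa}{\eta}\Big\rceil,\quad\Gamma=\kappa(5\kappa+4J_1+4),\quad\frac1\gamma=1+\frac{\eta}{4\Gamma+12},\quad J=7\kappa^2,\quad J_2=\Big\lceil\frac{2(J+3)}{\eta}\Big\rceil+1.\tag{16}
$$

A period consists of one *round* for each member, in a fixed order. That member is called *active* during its round.

Count $s$ from the start of a round, and let $\beta_i(s)=\int_0^sv_i\,ds'$ be the commanded change of velocity. At each integer $s$ the controller selects $\beta_i(s+1)$ and holds $v_i=\beta_i(s+1)-\beta_i(s)$ on $[s,s+1)$. A round uses two positive integers $M,D$ and has three stages.

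**1) Holding.** All members take part. Define the grid

$$
\Lambda_s=\{0\}\cup\{\gamma^s\Gamma^l:l\in\mathbb Z\}.
$$

Starting from $\Xi_i(-1)=0$, update the auxiliary variable for $s=0,\dots,M-1$ by

$$
\Xi_i(s)=\min\big\{V\in\Lambda_s:\ V\ge\gamma\Xi_i(s-1),\ V\ge Y_i(s)/\Gamma\big\}.\tag{17}
$$

An event occurs at $s=0$, and at any later $s<M$ for which

$$
\Xi_i(s)>\gamma\Xi_i(s-1)\quad\text{or}\quad\big[\,\Pi_i(s-1)\ge J_1\ \text{ and }\ Y_i(s)\le4\kappa\Xi_i(s)\,\big].\tag{18}
$$

At an event the sensor sends $\Xi_i(s)$, and the clock is reset to $\Pi_i(s)=0$. Otherwise $\Pi_i(s)=\Pi_i(s-1)+1$ and $\Xi_i(s)=\gamma\Xi_i(s-1)$, which the controller reproduces without a message. The control law is

$$
\beta_i(s+1)=\begin{cases}\Xi_i(s),&\Pi_i(s)<J_1,\\-\Xi_i(s),&\Pi_i(s)\ge J_1.\end{cases}\tag{19}
$$

**2) Coasting.** All members use $\beta_i(s)=0$ for $M+1\le s\le s_1:=M+1+D$. The inactive members keep $\beta_i=0$ until the round ends.

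**3) Sign test.** The active sensor sends $Y_i(s_1)$. With $U=Y_i(s_1)/J$, the active controller uses $\beta_i(s)=-U$ for $s=s_1+1,\dots,s_1+J_2$. The sensor sends a pulse at the first of these instants at which $Y_i(s)\le3\kappa U$, if there is one. Put $\sigma=1$ if a pulse is sent and $\sigma=-1$ otherwise. The round ends at $s_2=s_1+J_2+1$ with

$$
\beta_i(s_2)=-\frac{\sigma Y_i(s_1)}{\kappa D}.\tag{20}
$$

For one round, define

$$
X(s)=\max_j|z_{j,1}(s)|,\qquad P=\max_j|z_{j,2}(0)|,\qquad\Omega=2P+4W,
$$

where $W$ is the maximum of $|\zeta^b(s)-\zeta^b(0)|$ over that round.

**Lemma 4.** On every sample path, with $C$ independent of $M$ and $D$,

$$
X(M+1)\le C\big(\gamma^MX(0)+\Omega\big).\tag{21}
$$

*Proof.* See Appendix III.

**Lemma 5.** There are $M$, $D$, a number $q_b\in[\frac12,1)$ and a norm $|\cdot|_b$, all depending only on $h$, $\kappa$ and the size of the group, such that over a whole period, on every sample path,

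$$
|z^b(T_b)|_b\le q_b|z^b(0)|_b+CW(T_b).\tag{22}
$$

*Proof.* See Appendix IV.

By Lemma 3, (22) also holds for simple groups, with the maximum norm and $q_b=\frac12$.

### B. Discussion of the Mechanism

Under (19), a member first pushes its position upward and then lowers it until the output is nearly zero. A member with the largest amplitude in its group completes this motion, because its neighbors can cancel only a fraction $h<1$ of its push. Any other member is at least one grid level lower, and it catches up without overshooting. Thus probing does not escalate, although no amplitude is shared between subsystems.

The input enters the velocity with a known coefficient, so the commanded velocity change is undone exactly after holding. Coasting then converts the unknown velocity into a position. The test recovers the sign of that position, and (20) reduces the velocity.

The clock in [14] runs faster when the triggering error is large, so the time it enforces depends on the sample path. Here all events lie on a deterministic grid.

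### C. Decentralized Dynamic Event-triggered Control Scheme

Simple groups use the scheme of Section III, and cyclic groups use that of Section V-A. The physical inputs are $u_i(t)=L_b\omega_iv_i(L_bt)$.

**Theorem 2.** Let $H$ satisfy the loop condition. Let $c,\ell\ge0$, $0<\underline\theta\le\bar\theta$, $\lambda>0$ and $p\ge2$ be arbitrary. There are gains $L_b$ and constants $\varepsilon>0$, $K\ge1$ such that the following hold for every plant (1) satisfying Assumptions 1–3, even if each $\hbar_{ij}$ in (2) is increased by $\varepsilon$.

i) For every initial state,
$$
\Big\|\sup_{t\ge0}e^{\lambda t}\big(\|x(t)\|+\|u(t)\|\big)\Big\|_p\le K\|x(0)\|.\tag{23}
$$

ii) The origin is globally asymptotically stable in probability. The states, inputs and outputs decay at rate $\lambda$, both in $L^p$ and almost surely.

iii) On every sample path, consecutive transmissions of a sensor in $\mathcal I_b$ are at least $1/L_b$ apart. The same holds for consecutive updates of each actuator in $\mathcal I_b$.

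iv) If $H=0$, one may take $\varepsilon=\varepsilon_0(1+c+\ell^2+\lambda)^{2-n}$, where $\varepsilon_0>0$ depends only on the orders, $N$, $\kappa$ and $p$.

*Proof.* We first derive a small-gain inequality and then choose the gains. For later use, we allow a random initial state in $L^p$ and work on an arbitrary horizon $[0,t^*]$.

*Part I. Stability analysis.* In both schemes, $|v_i(s)|$ is at most $C$ times the largest sample of $Y_i$ taken so far in the current period. For simple groups, this follows from $|\hat z|\le C\Xi$, since the nodes $s_k$ are at least one unit apart. For cyclic groups, it follows from $\Xi_i(s)\le\max_{s'\le s}Y_i(s')$.

This has two consequences. First, the closed-loop drift and diffusion are bounded by a multiple of $\max_{t'\le t}\|x(t')\|$. Stopping at large levels, Lemma 1 and Gronwall's inequality therefore give

$$
\Big\|\sup_{t\le t^*}\big(\|x(t)\|+\|u(t)\|\big)\Big\|_p\le K(t^*)\|x(0)\|_p<\infty.\tag{24}
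$$

Second, (8)–(10) and Gronwall's inequality give, within each period,

$$
\max_{s'\le s}|z^b(s')|\le C\big(|z^b(0)|+W(s)\big),\qquad0\le s\le T_b.\tag{25}
$$

Let $\tau_b=T_b/L_b$ be the physical length of a period. Require $L_b\ge C_0(1+\lambda)$, where $C_0\ge1$ is large enough that

$$
q_be^{2\lambda\tau_b}\le\frac{1+q_b}{2}.
$$

In particular $e^{2\lambda\tau_b}\le2$. Define

$$
Z_b=\sup_{t\le t^*}e^{2\lambda t}\big\||z^b(L_bt)|\big\|_p,\qquad G_{bb'}=\frac{1+c}{L_b}+\frac{\ell}{\sqrt{L_b}}+L_b^{n-2}\big(\varepsilon+\hbar\mathbf 1_{\{b'<b\}}\big).\tag{26}
$$

Each $Z_b$ is finite by (24). Let $W_l$ be the value of $W$ over the part of the period $[l\tau_b,(l+1)\tau_b]$ that lies in $[0,t^*]$. In (11), the drift contributes a factor $\tau_b$. By Lemma 1, the diffusion contributes a factor $\sqrt{\tau_b}$. Hence

$$
\|W_l\|_p\le Ce^{-2\lambda l\tau_b}(GZ)_b.
$$

Put $a_l=e^{2\lambda l\tau_b}\big\||z^b(lT_b)|_b\big\|_p$. For periods completed by $t^*$, (22) gives

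$$
a_{l+1}\le\tfrac{1+q_b}{2}\,a_l+C(GZ)_b.
$$

Thus $a_l\le a_0+C(GZ)_b$. Write $Z_b^0=\||z^b(0)|\|_p$. By (25), there is a constant $C_*$, of the same kind as $C$, with

$$
e^{2\lambda(l+1)\tau_b}\Big\|\max_{t\in[l\tau_b,(l+1)\tau_b],\ t\le t^*}|z^b(L_bt)|\Big\|_p\le C_*\big(Z_b^0+(GZ)_b\big).\tag{27}
$$

Consequently $Z\le C_*Z^0+C_*GZ$ componentwise.

*Part II. Determination of the constant gains.* We construct a positive vector $\varpi$ with $C_*G\varpi\le\frac34\varpi$. Start from $\varpi_B=1$, and proceed through $b=B,B-1,\dots,1$. Given $\varpi_b$, choose $L_b\ge C_0(1+\lambda)$ so that

$$
C_*B\Big(\frac{1+c}{L_b}+\frac{\ell}{\sqrt{L_b}}\Big)\le\frac{\varpi_b}{4}.\tag{28}
$$

If $b>1$, next choose $\varpi_{b-1}\in(0,\varpi_b]$ so that

$$
C_*B\hbar L_b^{n-2}\varpi_{b-1}\le\frac{\varpi_b}{4}.\tag{29}
$$

Finally, choose $\varepsilon>0$ so that

$$
C_*B\varepsilon L_b^{n-2}\le\frac{\varpi_b}{4}\quad\text{for all }b.\tag{30}
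$$

There is no circularity, because $C_*$ does not depend on the gains. Since $\varpi_1\le\dots\le\varpi_B=1$, adding (28)–(30) gives $C_*G\varpi\le\frac34\varpi$. Therefore

$$
\max_b\frac{Z_b}{\varpi_b}\le4C_*\max_b\frac{Z_b^0}{\varpi_b}.
$$

We can now verify the four claims.

i) The right side of (27) is at most a multiple of $\|x(0)\|_p$, uniformly in $l$ and $t^*$. Multiply (27) by $e^{-\lambda(l+1)\tau_b}$ and sum over $l$ and $b$. By (7) and the bound on $v_i$, this proves (23) on $[0,t^*]$, with $K$ independent of $t^*$. Now let $t^*\to\infty$.

ii) By (23) and Markov's inequality, $\Pr\{\sup_t\|x(t)\|\ge r\}\le(K\|x(0)\|/r)^p$ for every $r>0$. The supremum in (23) is almost surely finite, and $|y_i|\le\bar\theta\|x_i\|$. This proves ii).

iii) Actuator updates, and all transmissions in cyclic groups, occur at integer values of $s$. In a simple group, the instants $m,s_1,\dots,s_m,5m$ are at least one unit apart.

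iv) If $H=0$, take $\varpi_b=1$ and $L_b=C(1+c+\ell^2+\lambda)$ for all $b$, with $C$ large. Then (28) and (29) hold, and (30) gives the stated margin. ∎

**Corollary 1.**

a) Fix the orders and $H$. The class defined by Assumptions 1–3 is stabilizable by output feedback for all $c,\ell,\underline\theta,\bar\theta$ if and only if the loop condition holds. In that case all conclusions of Theorem 2 are achievable.

b) If all $n_i\le2$, then for any fixed $c,\ell,\underline\theta,\bar\theta$ the class is stabilizable if and only if $\rho(H)<1$.

c) Suppose that $\max_in_i\ge2$ and that all unmatched couplings have one common bound. The supremum $\hbar^*$ of the bounds for which the class is stabilizable satisfies
$$
\varepsilon_0(2+c+\ell^2)^{2-n}\le\hbar^*\le\max\{1,c\}^{2-n}.
$$

*Proof.* Parts a) and b) combine Theorems 1 and 2. The plant in Theorem 1 has a constant sensitivity, which may be rescaled to lie in $[\underline\theta,\bar\theta]$. The lower bound in c) is Theorem 2 iv) with $\lambda=1$ and $p=2$. The upper bound follows from (15), applied to the self-loop of a subsystem of order $n$. ∎

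Knowledge of all bounds other than $H$ can be traded for the uniform dwell time.

**Corollary 2.** Suppose that the loop condition and Assumptions 1–3 hold, but only the orders and $H$ are known. For given $\lambda>0$ and $p\ge2$, one decentralized controller achieves i) and ii) of Theorem 2 without Zeno behavior. The constant $K$ then depends on the unknown bounds.

*Proof.* Let controller $l$ be the design for $c=\ell=\bar\theta=1/\underline\theta=l$ and rate $\lambda+1$, with constant $K_l$. Apply it on $[t_l,t_{l+1})$, where $t_1=0$ and $t_{l+1}=t_l+\ln(2K_{l+1})$. Since $t_l\to\infty$, every bounded interval contains finitely many events.

For all $l$ from some $l_0$ on, the design bounds cover the true ones. Put $Q_l=K_le^{\lambda t_l}\|x(t_l)\|_p$. For $l\ge l_0$, the finite-horizon form of (23) shows two things. The number $Q_l$ bounds the $L^p$ norm of the supremum of $e^{\lambda t}(\|x\|+\|u\|)$ over $[t_l,t_{l+1})$, and $Q_{l+1}\le Q_l/2$. Sum over $l\ge l_0$. On $[0,t_{l_0}]$ use (24), which does not require correct design bounds. ∎

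*Remark 4.* Exactness refers to Assumption 1, which has one unmatched bound per pair of subsystems. We do not characterize finer classes, such as cycles that enter a higher-order subsystem only through channel $n_i-1$. For fixed $c$ and cycles through higher-order subsystems, Theorems 1 and 2 bound the threshold from both sides but do not locate it. The design constants are conservative, so the gains may be large and the dwell time short.

## VI. Illustrative Examples

The following examples are analytical applications of the theorems.

*Example 1.* The unmatched couplings listed in the simulation of [14] connect two second-order subsystems, with $\hbar_{11}=0.1$, $\hbar_{12}=\hbar_{21}=0.15$ and $\hbar_{22}=0$. Multiply these bounds by $r>0$. Then $\rho(H)=r(1+\sqrt{10})/20$. By Corollary 1 b), the resulting class is stabilizable exactly when

$$
r<\frac{20}{1+\sqrt{10}}\approx4.805.
$$

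This threshold is the same for all matched gains, all noise bounds in (3) and all sensitivity ranges in (4).

*Example 2.* Take $r$ below this threshold, and add a fourth-order subsystem with $\hbar_{31}>0$ and $\hbar_{32}\ge0$ of any size. Let it act on itself and on the first two subsystems through arbitrary matched couplings. The loop condition holds, so Theorem 2 applies.

Now add an unmatched return path $\hbar_{13}>0$. For fixed $c$, it is tolerated when $\hbar_{13}\le\varepsilon$. By Theorem 1, no output feedback stabilizes the class once $\hbar_{13}\hbar_{31}\max\{1,c\}^2\ge1$.

## VII. Conclusion

For the linearly bounded stochastic interconnections considered here, the loop condition is necessary and sufficient for output-feedback stabilization under matched couplings of every size. The condition is unchanged by multiplicative noise, decentralization, event-triggered transmission, or arbitrary sign reversals of a sensitivity whose magnitude stays between positive bounds. With known bounds and a common time origin, any exponential rate is attained with a deterministic dwell time. Sensitivities that vanish on long intervals, and unsynchronized clocks within a cyclic group, remain open.

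## Appendix I

*Proof of Lemma 2.* By (1), (7) and (9),

$$
g_{i,k}=L_b^{n_i-k}\omega_i^{-1}\sum_jf_{ij,k}-L_bd_{i,k},\qquad\psi_{i,k}=L_b^{n_i-k}\omega_i^{-1}\phi_{i,k}.
$$

Assumption 2 gives

$$
\|\psi_{i,k}\|\le\ell\sum_{l\le k}L_b^{l-k}|z_{i,l}|\le n\ell|z^b|.
$$

For $j\in\mathcal I_{b'}$ we have $\|x_j\|\le C|z^{b'}|$, since $L_{b'}\ge1$. This proves the bound on $g_{i,n_i}$. It also proves the bound for $k<n_i$ in a simple group, where $\hbar_{ij}=0$ unless $j$ lies in an earlier group.

In a cyclic group, $\|x_j\|\le\omega_j(|z_{j,2}|+|z_{j,1}|/L_b)$ for $j\in\mathcal I_b$. By (6),

$$
\Big|\omega_i^{-1}\sum_jf_{ij,1}\Big|\le h\max_{j\in\mathcal I_b}|z_{j,2}|+\frac{|z^b|}{L_b}+C\sum_{b'}\big(\varepsilon+\hbar\mathbf 1_{\{b'<b\}}\big)|z^{b'}|.
$$

Subtracting the projection $d_{i,1}$ removes the first term on the right. Multiplying by $L_b$ gives (11). ∎

## Appendix II

*Proof of Lemma 3.* Let $z^0$ solve $z'=Az+e_mv$ with the same initial state and the same input function as $z$. By Gronwall's inequality,

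$$
|z-z^0|\le\bar w:=e^{4m}W(4m)\quad\text{on }[0,4m].
$$

Let $\pi(s)$ be the first entry of $e^{As}z(0)$. It is a polynomial of degree less than $m$, and its derivatives are the other entries. On $[m,3m]$ we have $z_1^0=\pi+\Xi\chi_1$. The listening stage and (8) give

$$
\max_{[0,4m]}|\pi|\le R(\Xi+\bar w),\qquad\Xi\le\kappa\big(e^m|z(0)|+\bar w\big).\tag{31}
$$

The steering stage gives $z^0(4m)=e^{Am}(z^0(3m)-\hat z)$. By (13), the entries of $z^0(3m)-\hat z$ are the value and derivatives of $\pi-\hat\pi$ at $3m$. Also $(\pi-\hat\pi)(s_k)=z_1^0(s_k)$, and the nodes $s_k$ are at least one unit apart. Lagrange interpolation yields

$$
|z^0(4m)|\le C_1\max_k|z_1^0(s_k)|,\tag{32}
$$

where $C_1\ge1$ depends only on $m$. Set $\alpha=1/(2\kappa e^mC_1)$. We distinguish two cases.

*Case 1: $\Xi>2\kappa\bar w/\alpha$.* Then $|\pi|\le2R\Xi$ by (31). Hence $z_1^0\le0$ at the left end of each window and $z_1^0\ge0$ at its right end, so $z_1^0$ has a zero in each window.

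Moreover, $z_1^0$ is Lipschitz on $[m,3m]$ with constant $C_2\Xi$, where $C_2$ depends only on $m$. Choose $\delta\le\alpha/(2\kappa C_2)$. Each window then contains a sampling instant at which $|z_1^0|\le\alpha\Xi/(2\kappa)$, and hence $Y\le\alpha\Xi$. Therefore $Y(s_k)\le\alpha\Xi$ and $|z_1^0(s_k)|\le\alpha\Xi+\bar w$.

*Case 2: $\Xi\le2\kappa\bar w/\alpha$.* By (31),

$$
|z_1^0(s_k)|\le R(\Xi+\bar w)+\Xi\max|\chi_1|\le C\bar w.
$$

In both cases $|z_1^0(s_k)|\le\alpha\Xi+C\bar w$. Substituting this into (32) and using (31) proves (14). ∎

## Appendix III

*Proof of Lemma 4.* During a round, $|z_{j,2}-\beta_j|\le P+W$ for every member $j$. Write $\Delta_i(s)=z_{i,1}(s+1)-z_{i,1}(s)$. If $|\beta_j|\le\bar\beta$ on $[s,s+1]$ for all $j$, then (9) and (10) give

$$
\Big|\Delta_i(s)-\int_s^{s+1}\beta_i\,ds'\Big|\le h\bar\beta+\Omega.\tag{33}
$$

Let $V_*=\max\{X(0),\,4\Omega\gamma^{-M}/\eta\}$. Take any positive $V(0)\in\Lambda_0$ with $V(0)\ge V_*$, and put

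$$
V(s)=\gamma^sV(0)\in\Lambda_s,\qquad r_i(s)=\frac{z_{i,1}(s)}{V(s)}.
$$

Then $\Omega\le\eta V(s)/4$ for $s\le M$. We prove by induction that

$$
|r_i(s)|\le\Gamma/\kappa\qquad\text{for all }i\text{ and }0\le s\le M.\tag{34}
$$

This holds at $s=0$, where $|r_i|\le1$. Assume that it holds up to some $s<M$.

*Step estimates.* By (8) and (17), $\Xi_j(s')\le V(s')$ for all $j$ and all $s'\le s$. Thus $|\beta_j|\le V(s')/\gamma$ on $[s',s'+1]$. From (16), $\gamma\ge1-\eta/4$, which implies $h/\gamma\le1-3\eta/4$. Hence (33) gives

$$
|\Delta_i(s')|\le3V(s').
$$

Call a step *upward* for $i$ if $\beta_i\ge V(s')$ throughout it, and *downward* if $\beta_i\le-V(s')$ throughout it. By (33), $\Delta_i(s')\ge\eta V(s')/2$ on an upward step, and $\Delta_i(s')\le-\eta V(s')/2$ on a downward step.

Next, $r_i(s'+1)=\gamma^{-1}\big(r_i(s')+\Delta_i(s')/V(s')\big)$, and $(\gamma^{-1}-1)(\Gamma+3)=\eta/4$. Consequently every step changes $r_i$ by at most $4$. An upward step raises $r_i$ by at least $\eta/4$, and a downward step lowers it by at least $\eta/4$.

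*Case 1: $\Xi_i(s)<V(s)$.* Both numbers belong to $\Lambda_s$, so $\Xi_i(s)\le V(s)/\Gamma$. By (8) and (17),

$$
|z_{i,1}(s)|\le Y_i(s)\le\Gamma\Xi_i(s)\le V(s).
$$

Hence $|r_i(s+1)|\le5\le\Gamma/\kappa$.

*Case 2: $\Xi_i(s)=V(s)$.* Let $s_0\le s$ be the last event of member $i$. Then $\Xi_i=V$ at all integers from $s_0$ to $s$. We have $|r_i(s_0)|\le5\kappa$, for one of three reasons:

- if $s_0=0$, then $|r_i(s_0)|\le1$;
- if the first condition in (18) held, then Case 1 applies at $s_0-1$;
- if the second condition held, then $|r_i(s_0)|\le4\kappa$.

Put $s_*=s_0+J_1+1$. If $s+1\le s_*$, then

$$
|r_i(s+1)|\le5\kappa+4(J_1+1)=\Gamma/\kappa.
$$

Otherwise $s\ge s_*$. By (19), the $J_1-1$ steps starting at $s_0+1,\dots,s_0+J_1-1$ are upward. Therefore

$$
\Gamma/\kappa\ge r_i(s_*)\ge-5\kappa-8+(J_1-1)\eta/4\ge0.
$$

For $s_*\le s'\le s$, the step starting at $s'$ is downward. No event occurs at $s'$, so $Y_i(s')>4\kappa V(s')$, and hence $|r_i(s')|>4$. Starting from $r_i(s_*)\ge0$, we obtain successively $r_i(s')>4$ and $0<r_i(s'+1)<r_i(s')$. Thus $0<r_i(s+1)\le\Gamma/\kappa$, which completes the induction.

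On $[M,M+1]$ we still have $|\beta_j|\le V(M)/\gamma$. By (33) and (34), $X(M+1)\le(\Gamma+3)V(M)$. We may take $V(0)\le\Gamma V_*$ if $V_*>0$, and $V(0)$ arbitrarily small if $V_*=0$. Hence

$$
X(M+1)\le\Gamma(\Gamma+3)\big(\gamma^MX(0)+4\Omega/\eta\big).\qquad\blacksquare
$$

## Appendix IV

*Proof of Lemma 5.* All constants in this proof are independent of $M$ until $M$ is chosen at the end. Consider a round with active member $i$. During coasting all $\beta_j$ vanish, so (9) and (10) give

$$
|z_{i,1}(s_1)-Dz_{i,2}(0)|\le X(M+1)+DhP+4DW.\tag{35}
$$

*The sign test.* Suppose that $U>4\Omega/\eta$. By (33), each of the $J_2$ test steps changes $z_{i,1}$ by at most $3U$. Each test step after the first lowers it by at least $\eta U/2$. By (8),

$$
7\kappa U\le|z_{i,1}(s_1)|\le JU.
$$

If $z_{i,1}(s_1)<0$, all test samples satisfy $z_{i,1}\le-4\kappa U$. No pulse is sent, and $\sigma=-1$.

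If $z_{i,1}(s_1)>0$, the last test sample is nonpositive, because $(J_2-1)\eta/2\ge J+3$. The first sample with $z_{i,1}\le3U$ is still positive, so it satisfies $Y_i\le3\kappa U$. A pulse is sent, and $\sigma=1$.

Thus $\sigma$ is the sign of $z_{i,1}(s_1)$ whenever $U>4\Omega/\eta$. Define

$$
\vartheta=\frac{Y_i(s_1)}{\kappa|z_{i,1}(s_1)|}\in[1/\kappa,1],
$$

with $\vartheta=1$ if $z_{i,1}(s_1)=0$. The difference $\sigma Y_i(s_1)/\kappa-\vartheta z_{i,1}(s_1)$ vanishes when the sign is correct, and it is always at most $2JU$ in magnitude. In all cases, therefore,

$$
\big|\sigma Y_i(s_1)/\kappa-\vartheta z_{i,1}(s_1)\big|\le8J\Omega/\eta.\tag{36}
$$

*One round.* We have $|z_{i,2}(s_2)-z_{i,2}(0)-\beta_i(s_2)|\le W$. Combining this with (20), (21), (35) and (36) gives

$$
\begin{aligned}
|z_{i,2}(s_2)|&\le(1-\vartheta)P+\vartheta hP+5W+\frac{X(M+1)+8J\Omega/\eta}{D}\\
&\le\Big(1-\frac\eta\kappa\Big)P+5W+\frac{C_3}{D}\big(\gamma^MX(0)+\Omega\big),
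\end{aligned}
$$

where $C_3$ depends only on $h$ and $\kappa$. Fix an integer $D\ge4\kappa C_3/\eta$, and put $q_0=1-\eta/(2\kappa)$. Since $\Omega=2P+4W$,

$$
|z_{i,2}(s_2)|\le q_0P+C\big(\gamma^MX(0)+W\big).\tag{37}
$$

The velocity of an inactive member changes by at most $W$ over the round.

By (33), $X(s_1)\le X(M+1)+D\Omega$. On $[s_1,s_2]$ all $|\beta_j|$ are at most $\kappa X(s_1)$. Applying (33) to these $J_2+1$ steps and using (21) gives

$$
X(s_2)\le C\big(\gamma^MX(0)+P+W\big).\tag{38}
$$

*One period.* Put $\mu=\gamma^{M/2}$ and

$$
|z^b|_b=\max_{j\in\mathcal I_b}\max\{\mu|z_{j,1}|,\ |z_{j,2}|\}.
$$

Let $S$ be this norm at the start of a round, so that $P\le S$ and $\gamma^MX(0)\le\mu S$. By (37) and (38), at the end of the round:

- the active velocity is at most $(q_0+C\mu)S+CW$;
- every other velocity has changed by at most $W$;
- $\mu X\le C\mu S+CW$.

In particular, the norm at the end of the round is at most $(1+C\mu)S+CW$.

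A period has $|\mathcal I_b|$ rounds, and the $W$ of each round is at most $2W(T_b)$. So at the start of every round, the norm is at most $(1+C\mu)|z^b(0)|_b+CW(T_b)$, where $z^b(0)$ now denotes the state at the start of the period. Each member is active once, and afterwards its velocity at the ends of rounds changes only through $\zeta^b$. It follows that

$$
|z^b(T_b)|_b\le(q_0+C\mu)\,|z^b(0)|_b+CW(T_b).
$$

Finally, choose $M$ so large that $q_b:=q_0+C\mu<1$. ∎

## References

[1] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Autom. Control*, vol. 52, no. 9, 2007.

[2] A. Girard, "Dynamic triggering mechanisms for event-triggered control," *IEEE Trans. Autom. Control*, vol. 60, no. 7, 2015.

[3] F. Li and Y. Liu, "Event-triggered stabilization for continuous-time stochastic systems," *IEEE Trans. Autom. Control*, vol. 65, no. 10, 2020.

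[4] W. P. M. H. Heemels, M. C. F. Donkers, and A. R. Teel, "Periodic event-triggered control for linear systems," *IEEE Trans. Autom. Control*, vol. 58, no. 4, 2013.

[5] C.-C. Chen, C. Qian, Z.-Y. Sun, and Y.-W. Liang, "Global output feedback stabilization of a class of nonlinear systems with unknown measurement sensitivity," *IEEE Trans. Autom. Control*, vol. 63, no. 7, 2018.

[6] W. Li, X. Yao, and M. Krstic, "Adaptive-gain observer-based stabilization of stochastic strict-feedback systems with sensor uncertainty," *Automatica*, vol. 120, art. 109112, 2020.

[7] M.-S. Koo and H.-L. Choi, "Output feedback regulation of a class of lower triangular nonlinear systems with arbitrary unknown measurement sensitivity," *Int. J. Control Autom. Syst.*, vol. 18, 2020.

[8] X. Jia, S. Xu, and S. Zhou, "Adaptive output feedback control of nonlinear systems: A dynamic-gain scaling approach," *IEEE Trans. Autom. Control*, vol. 68, pp. 5150–5157, 2023.

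[9] R. Meng, C. Hua, K. Li, and P. Ning, "Dynamic event-triggered control for nonlinear stochastic systems with unknown measurement sensitivity," *IEEE Trans. Circuits Syst. I*, vol. 70, no. 4, pp. 1710–1719, 2023.

[10] O. Kjellqvist, "Minimax dual control with finite-dimensional information state," arXiv:2312.05156.

[11] M. Ikeda and D. D. Šiljak, "On decentrally stabilizable large-scale systems," *Automatica*, vol. 16, no. 3, 1980.

[12] R. Yu and M. E. Sezer, "Decentralized stabilization of interconnected systems: Structural conditions," *Inf. Decis. Technol.*, vol. 18, no. 5, pp. 333–345, 1992.

[13] J. Cai, C. Wen, L. Xing, and Q. Yan, "Decentralized backstepping control for interconnected systems with non-triangular structural uncertainties," *IEEE Trans. Autom. Control*, vol. 68, no. 3, 2023.

[14] L. Sun, Y. Song, and M. Lv, "Decentralized dynamic event-triggered output-feedback control of stochastic non-triangular interconnected systems with unknown time-varying sensor sensitivity," arXiv:2412.04131, 2024.

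[15] L. Y. Wang, G. Xu, and G. Yin, "State reconstruction for linear time-invariant systems with binary-valued output observations," *Syst. Control Lett.*, vol. 57, no. 11, 2008.

[16] L. Y. Wang, C. Li, G. G. Yin, L. Guo, and C.-Z. Xu, "State observability and observers of linear-time-invariant systems under irregular sampling and sensor limitations," *IEEE Trans. Autom. Control*, vol. 56, no. 11, 2011.

[17] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, vol. 45, no. 7, 2000.

[18] C. Qian and W. Lin, "Output feedback control of a class of nonlinear systems: A nonseparation principle paradigm," *IEEE Trans. Autom. Control*, vol. 47, no. 10, 2002.

[19] X. Mao, *Stochastic Differential Equations and Applications*, 2nd ed. Horwood, 2007.

[20] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge Univ. Press, 2013, ch. 8.
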